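\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Note On Greedy Swaps For Deterministic Submodular Maximization With Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a monotone submodular function of curvature $\kappa_f$ can be maximized deterministically over a matroid to within a factor $1-\kappa_f/e-\varepsilon$. The algorithm makes a prescribed number of greedy swaps, starting from an arbitrary base. Its analysis is one telescoping sum, with no local optimum, convergence argument or rounding.
\end{abstract}

Let $E$ be a set of $n$ elements. A function $f:2^E\to\mathbb{R}_{\geq0}$ is \emph{submodular} if $f(A)+f(B)\geq f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq E$, and \emph{monotone} if $f(A)\leq f(B)$ whenever $A\subseteq B$. We wish to maximize a monotone submodular $f$ over the independent sets of a matroid of rank $r\geq1$, given value and independence oracles. The attainable ratio depends on the curvature $\kappa_f\in[0,1]$, introduced by Conforti and Cornu\'ejols \cite{CC}. Sviridenko, Vondr\'ak and Ward \cite{SVW} reached $1-\kappa_f/e-\varepsilon$ with randomized algorithms, and showed that polynomially many queries cannot beat $1-\kappa_f/e$.

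Buchbinder and Feldman \cite{BF} obtained the ratio $1-1/e-\varepsilon$ deterministically, by non-oblivious local search. Li \cite{Li} pointed out that their method also yields $1-\kappa_f/e-\varepsilon$; see also \cite[Appendix A]{BF}. Later deterministic $(1-1/e-\varepsilon)$-approximations round a fractional solution \cite{BF2}, or speed up the search while keeping its potential \cite{Terao}. On the randomized side, Ganz Rozenman, Kulik, Schwartz and Singh \cite{GKSS} make random swaps at the events of a Poisson process, guided by the multilinear extension.

We give a new proof of the following theorem, the main result of \cite{Li}. Several ingredients are borrowed. Coloring a base and evaluating the objective on unions of color classes comes from \cite{BF}, and our exchange estimate is modeled on theirs. Judging a base by a random sample whose rate grows to $1$ comes from \cite{GKSS}, and our algorithm can be viewed as a deterministic counterpart of that process. The splitting of $f$ into a submodular and an additive part is from \cite{SVW}. The time-dependent weight on the submodular part is due to Feldman \cite{Feldman}, in the discrete form of Harshaw et al.\ \cite{HFWK}. What we add is that, even with a constant number of colors, a small increase of the sampling rate pays for everything that one greedy swap can lose. There is then no need to search for a local optimum.

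\begin{theorem}\label{main}
For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial time algorithm finds, for any monotone submodular $f:2^E\to\mathbb{R}_{\geq0}$ and any matroid on $E$, a base $S$ with
\[
f(S)\geq(1-\kappa_f/e-\varepsilon)\cdot f(\mathrm{OPT}),
\]
where $\mathrm{OPT}$ is an independent set of maximum value. The algorithm makes $2^{O(1/\varepsilon)}nr^2$ oracle queries and does not need to know $\kappa_f$.
\end{theorem}

We write $A+u=A\cup\{u\}$, $A-u=A\setminus\{u\}$, $f(u|A)=f(A+u)-f(A)$ and $[\ell]=\{1,\dots,\ell\}$. The only result we quote is Brualdi's exchange property \cite{Brualdi}, \cite[Corollary 39.12a]{Schrijver}: \emph{for any two bases $S,O$ of a matroid there is a bijection $h:S\to O$, equal to the identity on $S\cap O$, such that $S-u+h(u)$ is a base for every $u\in S$.}

\begin{definition}[Curvature]
The curvature $\kappa_f$ is the least $\kappa\in[0,1]$ such that $f(u|A)\geq(1-\kappa)f(u|\emptyset)$ for all $A\subseteq E$ and $u\notin A$.\footnote{Some authors put $f(\{u\})$ in place of $f(u|\emptyset)$. This can only increase $\kappa_f$, so Theorem \ref{main} covers that convention too.}
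\end{definition}

\begin{definition}[Colored Base, Swap]
Fix an integer $\ell\geq2$. A colored base is a base $S$ in which each element has a color from $[\ell]$. For $J\subseteq[\ell]$, let $\pi_J(S)$ be the set of elements of $S$ with color in $J$. A swap removes some $u\in S$ and inserts, with any color, an element $v$ for which $S-u+v$ is a base. We allow $v=u$, so a swap may just recolor an element, or change nothing.
\end{definition}

\paragraph{The algorithm.}
We maximize a sum $g+w$, where $g:2^E\to\mathbb{R}_{\geq0}$ is monotone submodular and $w:2^E\to\mathbb{R}_{\geq0}$ is additive. Both functions ignore colors. Put $N=r\ell$ and $M=N+r+1$. For $0\leq i\leq N$, let $J\subseteq[\ell]$ contain each color independently with probability $i/N$, and define
\[
G_i(S)=\mathbb{E}\big[g(\pi_J(S))\big],\qquad
\alpha_i=\Big(1-\frac1M\Big)^{N-i},\qquad
\Phi_i(S)=\alpha_i\,G_i(S)+\frac iN\,w(S).
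\]
The expectation is a sum of $2^\ell$ terms and is computed exactly. Note that $\Phi_i\geq0$ and $\Phi_N=g+w$.
\begin{quote}
Let $S_{r-1}$ be any colored base. For $i=r,\dots,N$, obtain $S_i$ from $S_{i-1}$ by a swap that maximizes $\Phi_i(S_i)$. Return $S_N$.
\end{quote}

The first lemma bounds the total gain of $r$ particular swaps in terms of the gain $\Delta$ from raising the sampling rate.

\begin{lemma}\label{swap}
Let $S$ be a colored base, $O$ a base, and $h:S\to O$ an exchange bijection. Let $1\leq i\leq N$, $t=i/N$ and $\Delta=G_i(S)-G_{i-1}(S)$. There is a color $j$ such that, if $S^u$ is obtained from $S$ by removing $u$ and inserting $h(u)$ with color $j$, then
\[
\sum_{u\in S}\big[G_i(S^u)-G_i(S)\big]\ \geq\ t\,\big[g(O)-G_{i-1}(S)-M\Delta\big].
\]
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_\ell$ be the color classes of $S$. Let $J$ contain each color independently with probability $t$, and put $R=\pi_J(S)$. Denote the expected loss from deleting a set $X$ by
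\[
L(X)=\mathbb{E}\big[g(R)-g(R\setminus X)\big].
\]
For disjoint $X$ and $Y$, submodularity applied to $R\setminus X$ and $R\setminus Y$ gives $L(X)+L(Y)\leq L(X\cup Y)$.

Independently of $J$, let $K$ contain each color independently with probability $1/i$. Then $J\setminus K$ contains each color independently with probability $(i-1)/N$, so $\mathbb{E}_K[L(\pi_K(S))]=\Delta$. Using the superadditivity of $L$ twice,
\begin{equation}\label{loss}
\sum_{u\in S}L(\{u\})\ \leq\ \sum_{k\in[\ell]}L(C_k)\ =\ i\cdot\mathbb{E}_K\Big[\sum_{k\in K}L(C_k)\Big]\ \leq\ i\Delta\ =\ tN\Delta .
\end{equation}
In particular, some color $j$ has $L(C_j)\leq tN\Delta/\ell=tr\Delta$. The set $R\setminus C_j$ is independent of the event $j\in J$, and equals $R$ when this event fails. Together with monotonicity, this gives
\begin{equation}\label{correlation}
\mathbb{E}\big[\mathbf{1}_{j\in J}\cdot g(R)\big]\ =\ t\,\mathbb{E}\big[g(R\setminus C_j)\big]+L(C_j)\ \leq\ t\,G_i(S)+tr\Delta .
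\end{equation}

The set $\pi_J(S^u)$ is $R-u+h(u)$ if $j\in J$, and $R-u$ otherwise. Since $g$ is monotone and submodular, $g(v|R-u)\geq g(v|R)$ for every $v\in E$. Hence
\[
g(\pi_J(S^u))-g(R)\ \geq\ \mathbf{1}_{j\in J}\cdot g(h(u)|R)-\big[g(R)-g(R-u)\big].
\]
Sum over $u\in S$, use $\sum_{v\in O}g(v|R)\geq g(O\cup R)-g(R)\geq g(O)-g(R)$, and take expectations. By (\ref{loss}) and (\ref{correlation}),
\begin{align*}
\sum_{u\in S}\big[G_i(S^u)-G_i(S)\big]
&\geq t\,g(O)-\mathbb{E}\big[\mathbf{1}_{j\in J}\cdot g(R)\big]-\sum_{u\in S}L(\{u\})\\
&\geq t\,\big[g(O)-G_i(S)-(r+N)\Delta\big].
\end{align*}
This is the claim, because $G_i(S)=G_{i-1}(S)+\Delta$ and $M=N+r+1$.
\end{proof}

\begin{lemma}\label{ratio}
For every base $O$, the output of the algorithm satisfies
\[
g(S_N)+w(S_N)\ \geq\ \Big(1-\frac2\ell\Big)\Big[\Big(1-\frac1e\Big)g(O)+w(O)\Big].
\]
\end{lemma}

\begin{proof}
Fix a round $i$, and use the notation of Lemma \ref{swap} with $S=S_{i-1}$. The round first replaces $\Phi_{i-1}$ by $\Phi_i$. Since $\alpha_{i-1}=(1-1/M)\alpha_i$ and $M\geq N$,
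\begin{equation}\label{advance}
M\big[\Phi_i(S)-\Phi_{i-1}(S)\big]\ \geq\ \alpha_i\big[G_{i-1}(S)+M\Delta\big]+w(S).
\end{equation}
It then makes the best swap. The gain of this swap is nonnegative, and is at least the gain of each of the $r$ swaps in Lemma \ref{swap}. As $tM\geq i\geq r$ and $\sum_{u\in S}[w(S^u)-w(S)]=w(O)-w(S)$,
\begin{align}
M\big[\Phi_i(S_i)-\Phi_i(S)\big]
&\geq\frac1t\sum_{u\in S}\big[\Phi_i(S^u)-\Phi_i(S)\big]\notag\\
&\geq\alpha_i\big[g(O)-G_{i-1}(S)-M\Delta\big]+w(O)-w(S).\label{greedy}
\end{align}
When we add (\ref{advance}) and (\ref{greedy}), every term on the right that depends on $S$ cancels:
\[
\Phi_i(S_i)-\Phi_{i-1}(S_{i-1})\ \geq\ \frac{\alpha_i\,g(O)+w(O)}{M}.
\]
There are $N-r+1=\theta M$ rounds, where $\theta=1-2r/M\in[1-2/\ell,\,1]$. Summing over them and using $\Phi_{r-1}\geq0$, we get
\[
g(S_N)+w(S_N)=\Phi_N(S_N)\ \geq\ \Big(1-\Big(1-\frac1M\Big)^{\theta M}\Big)g(O)+\theta\,w(O).
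\]
The coefficient of $g(O)$ is at least $1-e^{-\theta}$, which by concavity is at least $\theta(1-1/e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ preserves the curvature and adding it back can only improve the ratio. By monotonicity we may take $\mathrm{OPT}$ to be a base $O$. As in \cite{SVW}, set
\[
w(A)=\sum_{u\in A}f(u|E-u),\qquad g=f-w .
\]
Then $w$ is additive and nonnegative, and $g$ is submodular with $g(\emptyset)=0$. For $u\notin A$ we have $g(u|A)=f(u|A)-f(u|E-u)\geq0$, so $g$ is monotone and nonnegative. Moreover,
\[
w(O)\geq(1-\kappa_f)\sum_{u\in O}f(\{u\})\geq(1-\kappa_f)f(O),
\]
that is, $g(O)\leq\kappa_f f(O)$. With $\ell=\lceil2/\varepsilon\rceil$, Lemma \ref{ratio} gives
\[
f(S_N)\ \geq\ (1-\varepsilon)\big[f(O)-g(O)/e\big]\ \geq\ (1-\kappa_f/e-\varepsilon)f(O).
\]
Computing $w$ and a first base takes $O(n)$ queries. There are at most $r\ell$ rounds. Each examines at most $rn\ell$ candidate swaps, at a cost of one independence query and $2^\ell$ value queries per candidate. All coefficients in $\Phi_i$ are rationals of polynomial length, so the running time is $2^{O(1/\varepsilon)}\mathrm{poly}(n)$.
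\end{proof}

\paragraph{Comparison with local search.}
The proof in \cite{BF,Li} begins by analyzing a local maximum of a potential whose coefficients $(1+1/\ell)^{k-1}/\binom{\ell-1}{k-1}$ are tuned to cancel all intermediate unions of color classes. Polynomial running time takes further work, for which \cite{Li} relies on \cite{BF}. One lifts the matroid to $E\times[\ell]$ and checks that the potential is monotone and submodular there. One then shows that a search started from a constant-factor approximation quickly reaches an approximate local maximum. Finally, one bounds the potential in terms of $f(\mathrm{OPT})$ to control the resulting error. None of these steps occurs above, where the number of swaps is fixed in advance. The dependence on $\varepsilon$ is $2^{O(1/\varepsilon)}$ in both proofs, although our exhaustive choice of each swap uses more queries than the algorithms of \cite{BF,Terao}. The lemmas of \cite{Li} also carry a submodularity ratio for non-submodular $g$, which plays no role in Theorem \ref{main} and is not considered here.

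\end{document}
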